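\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the exact convergence region of the stochastic primal-dual hybrid gradient algorithm with arbitrary sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient algorithm (SPDHG) depends on an extrapolation parameter $\theta$ and a step size operator $D$. Gutierrez, Delplancke and Ehrhardt proved that it converges weakly almost surely, for any proper sampling, if $\theta=1$, $\|D\|<1$ and the proximity operators are weakly sequentially continuous. We determine all parameters for which such a theorem holds. The bound $\|D\|\le\gamma$ guarantees convergence for all convex problems with a saddle point in Hilbert spaces and all proper samplings if and only if $\theta\ge1$ and $\theta^2\gamma\le2\theta-1$. No continuity or separability hypothesis is needed. In particular, for every $\theta<1$ and every $\gamma>0$ the iterates can be almost surely unbounded. For $1/2<\theta<1$ this failure is due to unequal probabilities: if all blocks are equally likely to be updated, then $\|D\|<2\theta-1$ suffices, whatever the number of blocks.
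\end{abstract}

\section{Introduction}

Many models in imaging and machine learning lead to the problem
\begin{equation}\label{min}
\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
with convex functionals $f_i,g$ and bounded linear operators $A_i:X\to Y_i$ between Hilbert spaces. When the functionals are nonsmooth, it is common to look instead for a \emph{saddle point} of
\begin{equation}\label{saddle}
L(x,y):=g(x)+\sum_{i=1}^n\big\{\ip{A_ix}{y_i}-f_i^*(y_i)\big\},\qquad x\in X,\quad y\in Y:=\prod_{i=1}^nY_i .
\end{equation}
The Primal-Dual Hybrid Gradient algorithm (PDHG) \cite{CP} does so by alternating proximal steps in $x$ and $y$. Its stochastic version SPDHG \cite{spdhg} updates only a random set of dual blocks in each iteration. Its convergence theory is stated in terms of an extrapolation parameter $\theta$ and an operator $D$ which combines the step sizes, the $A_i$ and the sampling.

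Without strong convexity, the analysis in \cite{spdhg} takes $\theta=1$ and a step size condition equivalent to $\|D\|<1$. Under the same conditions, almost sure convergence of the iterates was proved in \cite{alacaoglu,gutierrez} for serial sampling in finite dimensions. The result closest to ours is due to Gutierrez, Delplancke and Ehrhardt (\cite{GDE}, Theorem~1). It gives almost sure weak convergence for every proper sampling when $\theta=1$ and $\|D\|<1$, provided that the spaces are separable and the proximity operators are weakly sequentially continuous. For serial sampling and $\theta=1$, Chambolle et al.\ \cite{adaptive} dispense with the continuity hypothesis and allow adaptive step sizes. Xiao and Liu \cite{XL} obtain ergodic rates when the primal update is also randomized.

More is known about the deterministic algorithm, for which $\|D\|=\tau\sigma\|A\|^2$. Banert, Upadhyaya and Giselsson \cite{BUG} prove convergence for $\theta>1/2$ and $\|D\|<4/(1+2\theta)$ and show that this bound is tight. Upadhyaya \cite{U} gives a positive bound for each $\theta\in(0,1/2]$.

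In this paper we find the exact range of parameters for arbitrary sampling. The condition $\|D\|\le\gamma$ guarantees convergence for all problems and all proper samplings precisely when
\[
\theta\ge1\qquad\text{and}\qquad \gamma\le\frac{2\theta-1}{\theta^2}.
\]
This improves the theorem of \cite{GDE} in two ways. First, convergence holds on a larger region, including its boundary, and under fewer hypotheses. Second, the region cannot be enlarged, since at each point outside it we construct a problem with almost surely unbounded iterates. In contrast with PDHG, no value $\theta<1$ admits a bound on $\|D\|$ that is valid for all samplings.

We also show what remains true for $1/2<\theta<1$. If all blocks have the same probability, then $\|D\|<2\theta-1$ is sufficient for every $n$. For other samplings we give a bound which depends on the smallest probability.

\section{Stochastic Primal-Dual Hybrid Gradient}

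Let $\mathbb S,\mathbb S^0,\mathbb S^1,\dots$ be independent, identically distributed subsets of $\{1,\dots,n\}$. The sampling is \emph{proper} if all $p_i:=\mathbb P(i\in\mathbb S)$ are positive, \emph{uniform} if moreover they are equal, and \emph{serial} if $|\mathbb S|=1$. We write $(Ax)_i=A_ix$, $(Qy)_i=y_i/p_i$ and $p=\min_ip_i$. Given step sizes $\tau,\sigma_i>0$ and $\theta\ge0$, SPDHG is Algorithm~\ref{alg}.

\begin{algorithm}
\caption{SPDHG \cite{spdhg}}\label{alg}
\begin{algorithmic}
\State Input: $x^0\in X$ and $\bar y^0=y^0\in Y$.
\For{$k\ge0$}
\State $x^{k+1}=\prox_{\tau g}(x^k-\tau A^*\bar y^k)$
\State $y_i^{k+1}=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})$ if $i\in\mathbb S^k$, and $y_i^{k+1}=y_i^k$ otherwise
\State $\bar y^{k+1}=y^{k+1}+\theta Q(y^{k+1}-y^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $C_i=(\tau\sigma_i)^{1/2}A_i$, and let $(C_{\mathbb S}x)_i$ equal $C_ix$ for $i\in\mathbb S$ and zero otherwise. The step size operator of \cite{GDE} is
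\[
D:=Q\,\E(C_{\mathbb S}C_{\mathbb S}^*)\,Q .
\]

\section{Convergence of SPDHG}

We abbreviate almost surely to a.s.

\begin{assumption}\label{assu}
The spaces $X,Y_i$ are real Hilbert spaces, the functionals $g,f_i$ are proper, convex and lower semicontinuous, and \eqref{saddle} has a saddle point.
\end{assumption}

\begin{theorem}[\textbf{Convergence region of SPDHG}]\label{main}
For $\theta\ge0$ and $\gamma>0$ the following are equivalent.
\begin{enumerate}[(a)]
\item For every problem satisfying Assumption~\ref{assu}, every proper sampling, all step sizes with $\|D\|\le\gamma$ and every starting point, SPDHG converges weakly a.s.\ to a saddle point.
\item $\theta\ge1$ and $\theta^2\gamma\le2\theta-1$.
\end{enumerate}
If (b) fails, there is an instance as in (a) whose iterates are a.s.\ unbounded.
\end{theorem}

\begin{theorem}[\textbf{Extrapolation below one}]\label{under}
Let Assumption~\ref{assu} hold, let the sampling be proper and let $1/2<\theta<1$. SPDHG converges weakly a.s.\ to a saddle point if
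\begin{equation}\label{c2}
\text{the sampling is uniform and }\ \|D\|<2\theta-1,
\end{equation}
or if
\begin{equation}\label{c3}
\big(\theta+2(1-\theta)/p\big)^2\,\|D\|<2\theta-1 .
\end{equation}
\end{theorem}

\subsection{Step size condition}\label{sec:norm}

The sufficient condition in Theorem~\ref{main} reads
\begin{equation}\label{c1}
\theta\ge1,\qquad\theta^2\|D\|\le2\theta-1 .
\end{equation}
Each of \eqref{c2}, \eqref{c3} and \eqref{c1} implies $\|D\|\le1$. To see how these conditions enter the proofs, we first normalize the algorithm.

Passing to the variables $\tau^{-1/2}x$ and $\sigma_i^{-1/2}y_i$ replaces $A_i$ by $C_i$ and all step sizes by one, and leaves $D$ unchanged. So we assume $\tau=\sigma_i=1$. We also shift the primal index and \emph{write $x^k$ for the iterate $x^{k+1}$ of Algorithm~\ref{alg}}. Let $h_i=f_i^*$ and $h(y)=\sum_ih_i(y_i)$, and let $S^k$ be the projection of $Y$ onto the blocks in $\mathbb S^k$. Then $w^k=(x^k,y^k)$ is the Markov chain
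\begin{equation}\label{rec}
\begin{aligned}
r^k&=\prox_h(y^k+Ax^k)-y^k,&\qquad y^{k+1}&=y^k+S^kr^k,\\
\xi^k&=A^*QS^kr^k,& x^{k+1}&=\prox_g(x^k-A^*y^{k+1}-\theta\xi^k).
\end{aligned}
\end{equation}
Let $\E_k$ be the expectation given $\mathbb S^0,\dots,\mathbb S^{k-1}$, which determine $w^k$ and $r^k$. With $R_k=\|r^k\|^2$ we have
\begin{equation}\label{xi}
\E_k\xi^k=A^*r^k,\qquad \E_k\|\xi^k\|^2=\ip{Dr^k}{r^k}\le\|D\|R_k,\qquad \|A\|^2\le\|D\| .
\end{equation}
The last bound follows from the first two, applied to an arbitrary vector, and Jensen's inequality.

The proximal steps provide subgradients $u^k\in\partial g(x^k)$ and $v^k:=Ax^k-r^k\in\partial h(y^k+r^k)$. With the primal residual $a^k:=u^k+A^*y^k$, the primal step is
\begin{equation}\label{d}
d^k:=x^{k+1}-x^k=-a^{k+1}-\theta\xi^k .
\end{equation}

After an a.s.\ finite time every block has been updated. To prove convergence we may condition on the history up to that time and restart \eqref{rec}. In the rest of this section we therefore assume that $w^0$ and $u^0$ are deterministic and that $h(y^0)<\infty$. Each random variable below then takes finitely many values, all finite. Define
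\[
B_{k,i}:=h_i(y_i^k)-h_i(y_i^k+r_i^k)+\ip{v_i^k}{r_i^k}\ge0,\qquad B_k:=\sum_iB_{k,i},\qquad N_k:=R_k+B_k .
\]

\subsection{Proof of Theorems \ref{main} \& \ref{under}}

Both theorems follow from four propositions. The first two give convergence.

\begin{proposition}\label{summable}
Let Assumption~\ref{assu} hold and let the sampling be proper. Suppose that \eqref{c1} holds, or that $1/2<\theta<1$ and \eqref{c2} or \eqref{c3} holds. Then
\begin{equation}\label{sum}
\sum_k\E\big(N_k+\|a^k\|^2\big)<\infty .
\end{equation}
\end{proposition}

\begin{proposition}\label{opial}
Let Assumption~\ref{assu} hold and let the sampling be proper. If $\|D\|\le1$ and \eqref{sum} holds, then $(w^k)$ converges weakly a.s.\ to a saddle point.
\end{proposition}

The other two give divergence and are proved in Section~\ref{sec:div}.

\begin{proposition}\label{linear}
Let $\theta\ge0$, $\gamma>0$ and $\theta^2\gamma>2\theta-1$. There are a finite-dimensional problem with $g=0$ and $f_i^*=0$, a uniform sampling and step sizes with $\|D\|\le\gamma$ such that the iterates are a.s.\ unbounded for every nonzero starting point.
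\end{proposition}

\begin{proposition}\label{cascade}
Let $1/2<\theta<1$ and $\gamma>0$. There are a problem in separable spaces satisfying Assumption~\ref{assu}, a proper serial sampling, step sizes with $\|D\|\le\gamma$ and a starting point such that the iterates are a.s.\ unbounded.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{main} and \ref{under}]
Propositions~\ref{summable} and~\ref{opial} give Theorem~\ref{under} and show that (b) implies (a). If (b) fails, then either $\theta^2\gamma>2\theta-1$, which is always so for $\theta\le1/2$, or $1/2<\theta<1$. Proposition~\ref{linear} or~\ref{cascade} then gives unbounded iterates, and these cannot converge weakly.
\end{proof}

\subsection{Proof of Propositions \ref{summable} \& \ref{opial}}

In this subsection $\gamma=\|D\|\le1$, and $C$ denotes constants that do not depend on time. Given a saddle point $(\hat x,\hat y)$, we move it to the origin by replacing $g$ and $h_i$ with
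\[
g(\hat x+\cdot)-g(\hat x)+\ip{A^*\hat y}{\cdot},\qquad h_i(\hat y_i+\cdot)-h_i(\hat y_i)-\ip{A_i\hat x}{\cdot}.
\]
This translates $w^k$ and does not change $r^k,\xi^k,a^k,d^k$ or $B_{k,i}$. Now $g$ and $h_i$ are nonnegative and vanish at zero.

Write $\|y\|_Q^2=\ip{Qy}{y}$ and $h_Q(y)=\sum_ih_i(y_i)/p_i$. For every $y$ known at time $k$, the definitions give
\begin{align}
\E_k\|y^{k+1}-y\|_Q^2&=\|y^k-y\|_Q^2+2\ip{r^k}{y^k-y}+R_k,\label{id1}\\
\E_kh_Q(y^{k+1})-h_Q(y^k)&=h(y^k+r^k)-h(y^k)=\ip{Ax^k}{r^k}-N_k,\label{id2}\\
h_i(y_i)&\ge h_i(y_i^k)-B_{k,i}+\ip{v_i^k}{y_i-y_i^k}.\label{id3}
\end{align}
Let $W(x,y)=\|x\|^2+2\ip{Ax}{y}+\|y\|_Q^2$. Since $\|A\|\le1$,
\begin{equation}\label{W}
W(x,y)\ge\|y+Ax\|^2,\qquad W(x,y)\ge\|x+A^*y\|^2+\sum_i(p_i^{-1}-1)\|y_i\|^2 .
\end{equation}
As $\prox_h$ is nonexpansive and fixes zero, the first bound implies
\begin{equation}\label{W2}
\|y^k+r^k\|^2\le W(w^k).
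\end{equation}

The next lemma is a form, for general $\theta$, of the basic inequality of \cite{spdhg,alacaoglu}. As in \cite{BUG}, the Lyapunov function contains function values weighted by $\theta$.

\begin{lemma}\label{energy}
The nonnegative variables $V_k=W(w^k)+2\theta h_Q(y^k)$ satisfy
\begin{equation}\label{E}
\begin{aligned}
\E_k\big(V_{k+1}+2g(x^{k+1})\big)+2h(y^k)\le V_k&-(2\theta-1)R_k-2(\theta-1)B_k\\
&-\E_k\big(\|d^k\|^2+2\theta\ip{d^k}{\xi^k}\big).
\end{aligned}
\end{equation}
The last conditional expectation is at least $\E_k\|a^{k+1}\|^2-\theta^2\gamma R_k$.
\end{lemma}

\begin{proof}
We omit the index $k$ and write $+$ for $k+1$. Inserting \eqref{d} into $\|x^+\|^2=\|x\|^2+2\ip{x^+}{d}-\|d\|^2$ gives
\[
\|x^+\|^2+2\ip{Ax^+}{y^+}=\|x\|^2-2\ip{x^+}{u^+}-2\theta\ip{x}{\xi}-\|d\|^2-2\theta\ip{d}{\xi}.
\]
By \eqref{id1}, $\E_k\|y^+\|_Q^2=\|y\|_Q^2+2\ip{Ax-v}{y+r}-R$. Hence
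\begin{align*}
\E_kW(w^+)=W(w)&-2\E_k\ip{x^+}{u^+}-2\ip{v}{y+r}-R-2(\theta-1)\ip{Ax}{r}\\
&-\E_k\big(\|d\|^2+2\theta\ip{d}{\xi}\big).
\end{align*}
Let $\Delta$ be the quantity in \eqref{id2}. Then $\ip{Ax}{r}=\Delta+R+B$. By convexity, $\ip{v}{y+r}\ge h(y)+\Delta$ and $\ip{x^+}{u^+}\ge g(x^+)$. This proves \eqref{E}. The last claim follows from $\|d\|^2+2\theta\ip d\xi=\|a^+\|^2-\theta^2\|\xi\|^2$ and \eqref{xi}.
\end{proof}

When equality holds in \eqref{c1}, Lemma~\ref{energy} gives no control of $R_k$. We recover it by comparing each iterate with an earlier one, a device familiar from last-iterate analysis \cite{SZ}.

\begin{proof}[Proof of Proposition~\ref{summable} under \eqref{c1}]
By Lemma~\ref{energy}, $\sum_k\E\|a^k\|^2<\infty$, and $\E V_k$ and $\E g(x^k)$ are bounded. If $p_i<1$, then \eqref{W} bounds $\E\|y_i^k\|^2$. If $p_i=1$, then $y_i^{k+1}=y_i^k+r_i^k$ and \eqref{W2} does so. By \eqref{W} and \eqref{W2}, $\E\|x^k\|^2$ and $\E R_k$ are bounded too. The same follows for $\E|L_k|$, where $L_k=L(w^k)$, and for $\E N_k$, because $N_k\le h(y^k)+\ip{Ax^k}{r^k}$ by \eqref{id2}.

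Fix $j\le k$. By \eqref{id3} and the subgradient inequality for $g$ at $x^j$,
\[
\ip{r^k}{y^k-y^j}\le B_k+L_k-L(x^k,y^j)\le B_k+L_k-L_j-\ip{a^j}{x^k-x^j}.
\]
So \eqref{id1} gives
\begin{equation}\label{lag1}
\E_k\|y^{k+1}-y^j\|_Q^2\le\|y^k-y^j\|_Q^2+2N_k+2(L_k-L_j)+2\|a^j\|\|x^k-x^j\| .
\end{equation}
Next let
\[
H_{j,k}=\frac1{2\theta}\|x^k-x^j\|^2+h_Q(y^k)-h_Q(y^j)-\ip{QAx^j}{y^k-y^j}.
\]
Then $H_{j,j}=0$, and by \eqref{id3} at time $j$,
\begin{equation}\label{lag2}
H_{j,k}\ge-(N_j/p)^{1/2}\|y^k-y^j\|_Q-N_j/p .
\end{equation}
From \eqref{d} we have $\|x^{k+1}-x^j\|^2\le\|x^k-x^j-\theta\xi^k\|^2-2\ip{a^{k+1}}{x^{k+1}-x^j}$. Using \eqref{xi}, \eqref{id2} and $1-\theta\gamma/2\ge1/(2\theta)$, we obtain
\begin{equation}\label{lag3}
\E_kH_{j,k+1}\le H_{j,k}-\frac{N_k}{2\theta}+\frac1\theta\,\E_k\big(\|a^{k+1}\|\|x^{k+1}-x^j\|\big).
\end{equation}

Suppose that $\Sigma_J:=\sum_{j\le J}\E N_j$ tends to infinity. For each fixed $l\ge0$, as $J\to\infty$,
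\[
\sum_{j\le J}\E N_{j+l}=\Sigma_J+O(1),\quad \sum_{j\le J}\E(L_{j+l}-L_j)=O(1),\quad \sum_{j\le J}\E\|x^{j+l}-x^j\|^2=O(\Sigma_J),
\]
where the last estimate uses \eqref{d} and \eqref{xi}. Fix $m\ge1$, take expectations in \eqref{lag1} and \eqref{lag3}, and sum over $j\le k<j+m$ and $j\le J$. By Cauchy--Schwarz, the terms containing $a$ contribute $O(\Sigma_J^{1/2})$. Thus
\[
\sum_{j\le J}\E\|y^{j+m}-y^j\|_Q^2\le(2m+o(1))\Sigma_J,\qquad
\sum_{j\le J}\E H_{j,j+m}\le-\Big(\frac m{2\theta}-o(1)\Big)\Sigma_J .
\]
With \eqref{lag2} and Cauchy--Schwarz, these give $m/(2\theta)\le(2m/p)^{1/2}+1/p$, which is false for large $m$. Hence $\Sigma_J$ is bounded.
\end{proof}

For $\theta<1$ the term $B_k$ in \eqref{E} has the wrong sign. For uniform samplings we control it by averaging monotonicity inequalities over the whole past with geometric weights, in the manner of Zames and Falb \cite{ZF}. The weights are chosen so that averaging undoes the extrapolation.

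\begin{proof}[Proof of Proposition~\ref{summable} under \eqref{c2}]
Let $\omega=\theta/p$ and $q=\omega/(1+\omega)$. For any sequence $(z^k)$ put $\tilde z^0=z^0$ and $\tilde z^{k+1}=q\tilde z^k+(1-q)z^{k+1}$, so that
\begin{equation}\label{avg}
z^{k+1}=\tilde z^{k+1}+\omega(\tilde z^{k+1}-\tilde z^k).
\end{equation}
Let $e^k=(x^k-\tilde x^k)/\omega$. Then $e^0=0$, $e^{k+1}=\tilde x^{k+1}-\tilde x^k$ and $d^k=e^{k+1}+\omega(e^{k+1}-e^k)$. Since $A^*(y^{k+1}-y^k)=p\xi^k$, induction with \eqref{d} and \eqref{avg} gives
\begin{equation}\label{utilde}
\tilde u^k=-e^k-A^*y^k+q^ka^0 .
\end{equation}
All sums below run over $0\le k<K$, and $C$ does not depend on $K$.

\emph{Primal inequality.} Let $\lambda_0,\dots,\lambda_k$ be the convex weights that define the average at time $k$. By monotonicity of $\partial g$,
\[
G_k:=\sum_{j\le k}\lambda_j\ip{x^j}{u^j}-\ip{\tilde x^k}{\tilde u^k}=\frac12\sum_{j,l\le k}\lambda_j\lambda_l\ip{x^j-x^l}{u^j-u^l}\ge0 .
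\]
Moreover $G_0=0$ and $G_{k+1}=qG_k+\omega\ip{e^{k+1}}{\tilde u^{k+1}-\tilde u^k}$. Summing and using \eqref{utilde},
\begin{equation}\label{P}
\sum\ip{e^{k+1}}{e^{k+1}-e^k+p\xi^k}\le C\Big(\sum\|e^{k+1}\|^2\Big)^{1/2}.
\end{equation}

\emph{Dual inequality.} We have $\omega Ae^k=(r^k-\tilde r^k)+(v^k-\tilde v^k)$. By \eqref{avg}, for $k\ge1$,
\[
\ip{r^k}{r^k-\tilde r^k}\ge\ip{\tilde r^k}{r^k-\tilde r^k}\ge\frac\omega2\big(\|\tilde r^k\|^2-\|\tilde r^{k-1}\|^2\big),
\]
so $\sum\ip{r^k}{r^k-\tilde r^k}\ge-C$. The affine function $\ell^k(y)=h(y^k+r^k)+\ip{v^k}{y-y^k-r^k}$ lies below $h$. So does its average $\tilde\ell^k$, whose gradient is $\tilde v^k$. Hence $P_k=(h-\tilde\ell^k)(y^k)$ and $P_k'=(h-\tilde\ell^k)(y^k+r^k)$ are nonnegative, and
\[
\ip{r^k}{v^k-\tilde v^k}=P_k'-P_k+B_k,\qquad (1+\omega)P_{k+1}=\omega(h-\tilde\ell^k)(y^{k+1})+B_{k+1}.
\]
Since $h-\tilde\ell^k$ is a sum over blocks, $\E_k(h-\tilde\ell^k)(y^{k+1})=(1-p)P_k+pP_k'$. Sum the second identity over $k<K-1$, use $P_0=B_0$, and add the nonnegative terms with $k=K-1$ to the right-hand side. This gives
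\[
(1+\theta)\sum\E P_k\le\omega B_0+\sum\E(B_k+\theta P_k').
\]
The first identity now yields $\sum\E\ip{r^k}{v^k-\tilde v^k}\ge\frac{\theta}{1+\theta}\sum\E B_k-C$. As $\E_k\ip{e^k}{\xi^k}=\ip{Ae^k}{r^k}$, we conclude that
\begin{equation}\label{Du}
\sum\E B_k\le\frac{1+\theta}{p}\sum\E\ip{e^k}{\xi^k}+C .
\end{equation}

\emph{Combination.} Put $\bar\omega=1/p>\omega$, $\bar d^k=e^{k+1}+\bar\omega(e^{k+1}-e^k)$ and $\mu=2\bar\omega(1+\bar\omega)-2\omega(1+\omega)>0$. Expanding both sides shows that
\begin{align*}
\|d^k\|^2&+2\theta\ip{d^k}{\xi^k}-\frac{2(1-\theta^2)}p\ip{e^k}{\xi^k}+\mu\ip{e^{k+1}}{e^{k+1}-e^k+p\xi^k}\\
&=\|\bar d^k\|^2+2\ip{\bar d^k}{\xi^k}+(\bar\omega^2-\omega^2)\big(\|e^{k+1}\|^2-\|e^k\|^2\big).
\end{align*}
Sum \eqref{E}, and add $2(1-\theta)$ times \eqref{Du} and $\mu$ times \eqref{P}. In expectation this gives
\[
\sum\E\big((2\theta-1)R_k+\|\bar d^k\|^2+2\ip{\bar d^k}{\xi^k}\big)\le C+C\Big(\sum\E\|e^{k+1}\|^2\Big)^{1/2}.
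\]
By \eqref{xi} and $\gamma<2\theta-1$, the left-hand side is at least $c\sum\E(R_k+\|\bar d^k\|^2)$ for some $c>0$. Also $\|\bar d^k\|^2\ge(1+\bar\omega)\|e^{k+1}\|^2-\bar\omega\|e^k\|^2$, so $\sum\|\bar d^k\|^2\ge\sum\|e^{k+1}\|^2$. Hence $\E R_k$ and $\E\|e^k\|^2$ are summable. Then so are $\E\|d^k\|^2$, $\E\|a^k\|^2$ by \eqref{d}, and $\E B_k$ by \eqref{Du}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{summable} under \eqref{c3}]
We use $\Gamma_k=\sum_ip_i^{-1}(B_{k,i}+\frac12\|r_i^k\|^2)$, a smoothed dual gap in the sense of \cite{TFC}. Let $\epsilon_i=0$ if $i\in\mathbb S^k$ and $\epsilon_i=B_{k,i}$ otherwise. Then $v_i^k$ is an $\epsilon_i$-subgradient of $h_i$ at $y_i^{k+1}$, so
\[
B_{k+1,i}+\tfrac12\|r_i^{k+1}\|^2\le\epsilon_i+\ip{A_ix^{k+1}-v_i^k}{r_i^{k+1}}-\tfrac12\|r_i^{k+1}\|^2\le\epsilon_i+\tfrac12\|r_i^k+A_id^k\|^2 .
\]
With $\delta_k=\E_k\|d^k\|^2$ it follows that
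\begin{equation}\label{Gam}
\E_k\Gamma_{k+1}\le\Gamma_k-B_k+\frac1p(\gamma R_k\delta_k)^{1/2}+\frac{\gamma}{2p}\delta_k .
\end{equation}
Let $t=(1-\theta)/p$. By \eqref{E} and \eqref{Gam}, $V_k+2(1-\theta)\Gamma_k$ decreases in conditional expectation by at least
\[
(2\theta-1)R_k-2(\theta+t)(\gamma R_k\delta_k)^{1/2}+(1-t\gamma)\delta_k .
\]
This is a positive definite form in $(R_k^{1/2},\delta_k^{1/2})$, because
$\gamma\big((\theta+t)^2+(2\theta-1)t\big)\le\gamma(\theta+2t)^2<2\theta-1$.
So $\E(R_k+\delta_k)$ is summable, and \eqref{sum} follows from \eqref{d} and \eqref{Gam}.
\end{proof}

It remains to pass from \eqref{sum} to convergence. We follow the stochastic quasi-Fej\'er argument of \cite{CoPe}, allowing for the fact that $W$ may be degenerate. Cluster points are identified by maximal monotonicity, as in \cite{adaptive,BUG}. We need the following result.

\begin{lemma}[\cite{RS}, Theorem 1]\label{RS}
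Let $\alpha_k,\beta_k,\eta_k$ be nonnegative and adapted, with $\E_k\alpha_{k+1}+\beta_k\le\alpha_k+\eta_k$ and $\sum_k\eta_k<\infty$ a.s. Then a.s.\ $(\alpha_k)$ converges and $\sum_k\beta_k<\infty$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{opial}]
By \eqref{sum}, a.s.\ $\sum_kN_k<\infty$, $r^k\to0$ and $a^k\to0$. Lemma~\ref{energy} gives $\E_kV_{k+1}+2h(y^k)\le V_k+CN_k$. By Lemma~\ref{RS}, a.s.\ $V_k$ converges and $h(y^k)\to0$, so $W(w^k)$ converges. By \eqref{W2} and \eqref{W}, $(w^k)$ is a.s.\ bounded. In the original coordinates, we have shown that $W(w^k-\hat w)$ converges a.s.\ for each saddle point $\hat w$.

The operator $\mathcal M(x,y)=(\partial g(x)+A^*y)\times(\partial h(y)-Ax)$ is maximally monotone, so its graph is sequentially closed for weak convergence of points and strong convergence of values (\cite{BC}, Corollary~25.5 and Proposition~20.38). Its zeros are the saddle points. Since $(a^k+A^*r^k,-r^k)\in\mathcal M(x^k,y^k+r^k)$, a.s.\ every weak sequential cluster point of $(w^k)$ is a saddle point.

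The iterates take countably many values. Their closed linear span is separable and contains all weak cluster points. Let $Z$ be the set of saddle points in this span. Almost surely, $W(w^k-\hat w)$ converges for all $\hat w$ in a countable dense subset of $Z$. It then converges for all $\hat w\in Z$, because $W^{1/2}$ is a continuous seminorm.

Fix an outcome with all these properties, and let $w,w'$ be weak sequential cluster points. The convergent sequence $W(w^k-w)-W(w^k-w')$ is a continuous affine function of $w^k$. Its limit therefore equals both $-W(w-w')$ and $W(w-w')$, so $W(w-w')=0$. By \eqref{W}, $y+Ax=y'+Ax'$ and $x+A^*y=x'+A^*y'$. Every saddle point satisfies $y=\prox_h(y+Ax)$, hence $y=y'$, and then $x=x'$.
\end{proof}

\section{Divergence of SPDHG}\label{sec:div}

Both constructions use $\tau=\sigma_i=1$ and the form \eqref{rec} of the algorithm.

\subsection{Proof of Proposition \ref{linear}}

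A scalar problem is already unstable in mean square, but this does not imply that its trajectories are unbounded. We couple many copies through a Hadamard matrix. An uncertainty principle of Donoho--Stark type \cite{DS} then spreads the error over many blocks, which makes typical growth comparable to mean square growth.

\begin{proof}[Proof of Proposition~\ref{linear}]
Choose $\gamma_0\in(0,\gamma)$ with $\theta^2\gamma_0>2\theta-1$ and $\theta\gamma_0\ne1$. Then choose $p\in(0,1)$ so small that
\[
\nu:=\gamma_0\theta(\theta+p/2)-(2\theta-1+p)>0,\qquad \gamma_0p(2\theta+p)<4 .
\]
Let $n$ be a power of two and let $U$ be the normalized Sylvester--Hadamard matrix, which is symmetric and orthogonal with entries $\pm n^{-1/2}$. Take $X=\R^n$, $Y_i=\R$, $g=h=0$ and
\[
A=\alpha(I+\epsilon U),\qquad\alpha=(\gamma_0p)^{1/2}.
\]
Each index is sampled independently with probability $p$. Then $\|D\|\le\|A\|^2/p\le\gamma$ for small $\epsilon>0$. With $\omega=\theta/p$ and $\Phi z=(-(1+\omega)Az,\,z)$, the recursion is
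\begin{equation}\label{linrec}
w^{k+1}=M_kw^k:=(x^k-Ay^k,\,y^k)+\Phi S^kr^k,\qquad r^k=Ax^k .
\end{equation}

\emph{Step 1: mean square growth.} First let $\epsilon=0$ and $t=\theta+p$. In each coordinate,
\begin{align*}
\E(x^+)^2&=(x-\alpha y)^2-2t\alpha^2x(x-\alpha y)+t^2\alpha^4x^2/p,\\
\E x^+y^+&=xy-\alpha y^2-(p+t)\alpha^2xy+(p\alpha-t\alpha^3)x^2,\\
\E(y^+)^2&=y^2+2p\alpha xy+p\alpha^2x^2 .
\end{align*}
So the form $\Psi_0=x^2+\alpha xy+p^{-1}(1-\theta\alpha^2/2)y^2$, which is positive definite by the choice of $p$, has expected increment $\nu\alpha^2x^2$. For small $\eta>0$, both $\Psi_0-\eta xy$ and its expected increment are positive definite. Summing over coordinates, we get a form $\Psi$, equivalent to $\|\cdot\|^2$ uniformly in $n$, and $\lambda>1$ with $\E\Psi(M_kw)\ge\lambda\Psi(w)$. The $2\times2$ blocks of $M_k$ have determinant $1$ or $1-\theta\gamma_0$, so they are invertible.

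For $\epsilon>0$ the matrices $M_k$ change by $O(\epsilon)$ in operator norm, uniformly in $n$ and in the sample. Fix a small $\epsilon>0$ and decrease $\lambda>1$ if necessary. Then
\begin{equation}\label{ms}
\|M_k\|,\ \|M_k^{-1}\|\le C,\qquad\E\|M_T\cdots M_1w\|^2\ge c\lambda^T\|w\|^2 .
\end{equation}
From here on $c,c_0,C>0$ depend on neither $n$ nor $T$, while $C_T$ may depend on $T$.

\emph{Step 2: spreading.} Let $m=\lfloor n^{1/4}\rfloor$, and let $\delta_m(z)$ be the distance from $z$ to the vectors with at most $m$ nonzero entries. If $z$ has at most $2m$ nonzero entries, then $\|Uz\|_\infty^2\le2m\|z\|^2/n$, and $A^2z=2\alpha^2\epsilon Uz$ off the support of $z$. Hence $\delta_{2m}(A^2z)\ge2\alpha^2\epsilon(1-8m^2/n)^{1/2}\|z\|$. As $\delta_{2m}$ is $1$-Lipschitz, for large $n$ and all $z\in\R^n$,
\[
\|z\|\le C\big(\delta_{2m}(z)+\delta_{2m}(A^2z)\big).
\]
Apply this to $z=(S-S')r^k$, where $S,S'$ are independent copies of $S^k$. We have $\delta_{2m}(z)\le\delta_m(r^k)$ and $\E_k\|z\|^2=2p(1-p)\|r^k\|^2$. Since
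\[
r^{k+1}=r^k-A^2y^k-(1+\omega)A^2S^kr^k,
\]
the vector $(1+\omega)A^2z$ is the difference of two copies of $r^{k+1}$. Therefore $\|r^k\|^2\le C(\delta_m(r^k)^2+\E_k\delta_m(r^{k+1})^2)$. The same formula gives $\|w^k\|\le C(\|r^k\|+\|r^{k+1}\|)$, and so
\[
\|w^k\|^2\le C\,\E_k\max_{k\le j\le k+2}\delta_m(r^j)^2 .
\]
The maximum is at most $C\|w^k\|^2$, so it exceeds $c\|w^k\|^2$ with conditional probability at least $c$. Call $w=(x,y)$ \emph{spread} if $\delta_m(Ax)\ge c_0\|w\|$. For small $c_0$, the first time at which $w^k$ is spread thus has a geometric tail, uniformly in $n$ and in $w^0\ne0$.

\emph{Step 3: growth from a spread point.} Let $w^0$ be spread with $\|w^0\|=1$, and put $r=r^0$. Let $\mathcal I$ be the set of indices that remain when the $m$ largest entries $|r_i|$ are removed. Then $\sum_{\mathcal I}r_i^2\ge c_0^2$ and $\max_{\mathcal I}r_i^2\le C/m$. With the standard basis $(e_i)$, write
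\[
w^1=w'+\sum_{i\in\mathcal I}(S^0_{ii}-p)\,r_i\,\Phi e_i,\qquad w^{T+1}=Mw^1,\qquad M=M_T\cdots M_1 .
\]
Given $M$ and $w'$, the variable $\|Mw^1\|^2$ is a quadratic polynomial in the independent, centred and bounded variables $S_{ii}^0-p$, $i\in\mathcal I$. Its mean is at least $p(1-p)Z$, where
\[
Z=\|M\Phi\Delta\|_F^2,\qquad\Delta=\mathrm{diag}(r_i1_{i\in\mathcal I}),
\]
and $\|\cdot\|_F$ is the Frobenius norm. The squares of its linear and quadratic coefficients sum to at most $C_T\|\Delta\|^2$, so its variance is at most $C_T/m$. By \eqref{ms}, $\E Z\ge c\lambda^T$.

The Efron--Stein inequality (\cite{BLM}, Theorem~3.1) bounds $\mathrm{Var}\,Z$ by half the sum of the expected squared changes of $Z$ when one variable $S_{ii}^k$, $1\le k\le T$, is resampled. By \eqref{linrec}, such a resampling changes $M\Phi\Delta$ by a matrix $\phi\psi_i^\top$. Here $\|\phi\|\le C_T$, and for fixed $k$ the $\psi_i^\top$ are the rows of $(A\ \ 0)M_{k-1}\cdots M_1\Phi\Delta$, so that $\sum_i\|\psi_i\|^2\le C_T$. The change in $Z$ is at most $C_T\|\Delta\|\|\psi_i\|$. Hence $\mathrm{Var}\,Z\le C_T/m$.

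By Chebyshev's inequality, used twice, if $n$ is large in terms of $T$ then $\|w^{T+1}\|^2\ge c\lambda^T$ with probability at least $1-1/T$. Since always $\log\|w^{T+1}\|\ge-C(T+1)$, we obtain
\[
\E\log\|w^{T+1}\|\ge\tfrac T2\log\lambda-C .
\]

\emph{Step 4: conclusion.} Divide time into cycles, each of which waits until the iterate is spread and then runs for $T+1$ further steps. By \eqref{ms} and Steps 2 and 3, the increment of $\log\|w^k\|$ over a cycle has conditional mean at least $\frac T2\log\lambda-C$. Fix $T$ so that this is at least one, and then fix $n$. The increments have bounded conditional second moments, so the strong law for martingale differences shows that $\log\|w^k\|\to\infty$ a.s.\ along the ends of the cycles. Finally, a nonzero starting point of Algorithm~\ref{alg} gives $w^0\neq0$ after the index shift.
\end{proof}

\subsection{Proof of Proposition \ref{cascade}}

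Fix $\theta\in(1/2,1)$. We may assume $\gamma\le1$. For a serial sampling take $A_i=(\gamma p_i)^{1/2}E_i$ with $\|E_i\|\le1$, so that $\|D\|\le\gamma$. In the variables $b_i=(\gamma/p_i)^{1/2}y_i$, a step of \eqref{rec} with sampled index $i$ leaves $b_j$ unchanged for $j\ne i$ and sets
\begin{equation}\label{serial}
b_i^+=P_i(b_i+\gamma E_ix),\qquad x^+=\prox_g\Big(x-\sum_jp_jE_j^*b_j^+-\theta E_i^*(b_i^+-b_i)\Big).
\end{equation}
Here $P_i$ is a rescaling of $\prox_{h_i}$ and can be any proximity operator. By Moreau's theorem (\cite{Moreau}, Corollaire~10.c), every nonexpansive gradient of a convex function is a proximity operator.

The mechanism is as follows. A block which becomes active moves $x$ at once by $-\theta E_i^*b_i$. If the block is reset when it is next sampled, its total effect is $-E_i^*b_i$ on average. Thus a fast motion is later prolonged by the factor $1/\theta>1$, and prolonging a rotation along its chord increases the norm. Blocks with smaller and smaller probabilities can repeat this any fixed number of times. One further block then passes the result to a new copy of the construction.

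We begin with the differential equation
\begin{equation}\label{ode}
\dot\beta_\ell=\rho_\ell\big(\nabla F_\ell(x)-\beta_\ell\big),\qquad
\dot x=-\sum_{\ell=1}^m\rho_\ell\big(\theta\nabla F_\ell(x)+(1-\theta)\beta_\ell\big)
\end{equation}
in $\R^d$, with $x(0)=e_1$ and $\beta_\ell(0)=0$. Here $\rho_\ell>0$, and each $F_\ell$ is a finite sum of terms $\frac12\max\{\ip{\nu}{\cdot},0\}^2$ with $\ip{\nu}{e_1}\ge0$. The first coordinate of $x(t)$ is then nonincreasing. We call the system an \emph{amplifier} with \emph{gain} $\|x^*\|$ if $x(t)\to x^*$, where $x_1^*>0$ and all $F_\ell$ vanish near $x^*$. In that case $\beta_\ell(t)\to0$.

As long as all $\nabla F_\ell(x)$ vanish, the $\beta_\ell$ decay exponentially and $x$ travels a distance of at most the initial value of $\sum_\ell\|\beta_\ell\|$. So if all $F_\ell$ vanish near $z$, a solution that comes close enough to $(z,0)$ has $x(t)$ converging to a point close to $z$. We refer to this as \emph{trapping}.

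\begin{lemma}\label{amp}
There are amplifiers with arbitrarily large gain.
\end{lemma}

\begin{proof}
We first find one in $\R^2$ with $m=1$, $\rho_1=1$ and gain above one. We rotate a vector by many small projections, an idea used in Hundal's counterexample \cite{Hundal}. For an integer $J$ and $0\le j\le J$ let
\[
\phi_j=\frac{j\pi}{3J},\qquad\nu_j=(\sin\phi_j,-\cos\phi_j),\qquad z_j=(\cos\phi_1)^j(\cos\phi_j,\sin\phi_j).
\]
Then $z_j$ is the projection of $z_{j-1}$ onto $\{\ip{\nu_j}{\cdot}\le0\}$. As $J\to\infty$, the point $z^*=z_0+(z_J-z_0)/\theta$ tends to $\big(1-\frac1{2\theta},\frac{\sqrt3}{2\theta}\big)$, whose squared norm is $1+(1-\theta)/\theta^2$. Fix $J$ so that $\|z^*\|>1$ and $z^*$ has positive first coordinate. Let
\[
F(x)=\frac12\sum_{j=1}^J\Lambda^{2(J-j)+2}\max\{\ip{\nu_j}{x},0\}^2,\qquad\Lambda>1 .
\]
This function vanishes on the sector of polar angles $[\pi/3,\pi]$, which contains the segment $[z_J,z^*]$ and a neighbourhood of $z^*$. With $c=x+\theta\beta$, equation \eqref{ode} becomes
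\begin{equation}\label{ode2}
\dot x=-\theta\nabla F(x)+\frac{1-\theta}{\theta}(x-c),\qquad\dot c=\frac{x-c}\theta .
\end{equation}
Since $\nabla F$ is monotone, this vector field is one-sided Lipschitz with a constant independent of $\Lambda$.

We build an approximate solution on consecutive intervals of lengths $\Lambda^{-2(J-j)-1}$, $j=1,\dots,J$. At time $s$ after the start of the $j$th interval, put
\[
x=z_j+\exp\big(-\theta\Lambda^{2(J-j)+2}s\big)(z_{j-1}-z_j),\qquad c=z_0 .
\]
On this interval the terms of $F$ with index below $j$ vanish, and the $j$th term accounts exactly for $\dot x$. All other terms in \eqref{ode2} are $O(\Lambda^{2(J-j)})$. So the defect has integral $O(1/\Lambda)$, and the jumps at the ends of the intervals are $O(e^{-\theta\Lambda})$. After the last interval continue with
\[
x=z^*+e^{-s}(z_J-z^*),\qquad c=z^*+e^{-s}(z_0-z^*),
\]
which solves \eqref{ode2} exactly. By Gronwall's inequality, the error tends to zero on bounded time intervals as $\Lambda\to\infty$. By trapping, a large $\Lambda$ gives an amplifier. Fix it, and denote its trajectory by $\chi(s)$ and its gain by $G>1$.

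Now take any amplifier in $\R^d$, with limit $x^*$. Add a coordinate $x'$, on which $F_1,\dots,F_m$ do not depend, and the function
\[
F_{m+1}(x,x')=F\big(\ip{x}{x^*}/\|x^*\|,\,x'\big)
\]
with a small rate $\rho$. By homogeneity, the system with $F_{m+1}$ alone and rate one, started at $(x^*,0)$ with $\beta_{m+1}=0$, follows the curve $(\chi_1(s)x^*,\chi_2(s)\|x^*\|)$. As $\chi_1$ is bounded away from zero, $F_1,\dots,F_m$ vanish on a neighbourhood of the closure of this curve.

Given $\epsilon>0$, choose $t_0$ large and then $\rho$ small, so that at time $t_0$ the enlarged system is within $\epsilon$ of the point $(x^*,0)$ with all $\beta_\ell=0$. While the solution then stays in the above neighbourhood, $\beta_1,\dots,\beta_m$ contribute to $\dot x$ a forcing whose norm has total integral $O(\epsilon)$. By Gronwall's inequality in the time $s=\rho(t-t_0)$, on any fixed interval of $s$ and for small $\epsilon$, the solution stays within $O(\epsilon)$ of that with $F_{m+1}$ alone. By trapping, the enlarged system is an amplifier with gain at least $\frac{1+G}{2}\|x^*\|$. Repeating this step proves the lemma.
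\end{proof}

Fix an amplifier with gain $H=\|x^*\|$, and rescale time so that $\sum_\ell\rho_\ell=1/2$. Choose $\eta\in(0,H/2]$ such that all $F_\ell$ vanish and $0<x_1<2$ within distance $2\eta$ of the segment $[x^*/2,x^*]$. Let $\Omega$ be the closed $\eta$-neighbourhood of that segment. For each $\ell$ introduce $N$ blocks with
\begin{equation}\label{blocks}
p_i=\rho_\ell/N,\qquad E_i=I,\qquad P_i(z)=N^{-1}\nabla F_\ell(z/\gamma).
\end{equation}
For large $N$ these maps are $\frac12$-Lipschitz, so they are proximity operators. The remaining probability $1/2$ goes to an idle block with $P_i=0$. The next lemma is a fluid limit in the sense of Kurtz \cite{Kurtz}, followed by an exact return to rest.

\begin{lemma}\label{stoch}
There are $N$ and $K$ such that \eqref{serial}, with $g=0$, the blocks \eqref{blocks} and initial state $x=e_1$, $b=0$, satisfies the following with probability at least $1/2$:
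\[
0<x_1^k<2\ \text{ for all }k\le K,\qquad\|x^K-x^*\|\le\eta,\qquad b^K=0 .
\]
\end{lemma}

\begin{proof}
Stop the process if $x$ leaves a fixed ball which contains the $2\eta$-neighbourhood of the trajectory of \eqref{ode}. Until then, induction gives $\|b_i\|\le C/N$, with $C$ independent of time and of $N$. Let $\beta_\ell$ be the sum of the $b_i$ in group $\ell$. The increments of $(x,\beta)$ are $O(1/N)$, and their conditional mean is $N^{-1}$ times the vector field of \eqref{ode}, up to $O(N^{-2})$. For fixed $t_1$, Doob's inequality bounds the maximum of the martingale part over $Nt_1$ steps by $O(N^{-1/2})$ in $L^2$. The vector field is Lipschitz, so Gronwall's inequality gives
\begin{equation}\label{fluid}
\max_{k\le Nt_1}\|x^k-x(k/N)\|\le\eta/4
\end{equation}
with probability tending to one as $N\to\infty$.

Choose an integer $t_0$ with $\|x(t)-x^*\|\le\eta/4$ for $t\ge t_0$, and an integer $t_1>t_0$. For large $N$, a block sampled while $\|x-x^*\|\le\eta$ is set to zero, because $\|b_i\|/\gamma\le\eta$. Let $\mathcal I$ be the set of blocks \eqref{blocks} not sampled between steps $Nt_0$ and $Nt_1$, and let $\zeta_i$ be the further waiting time for block $i$. On the event \eqref{fluid}, and as long as $\|x-x^*\|\le\eta$, the displacement after step $Nt_1$ is at most
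\[
\frac CN\sum_{i\in\mathcal I}(1+p_i\zeta_i).
\]
This variable has mean at most $2C\sum_\ell e^{-\rho_\ell(t_1-t_0)}$. Choose $t_1$ so that it is below $\eta/2$ with probability at least $7/8$, and then $N$ so that \eqref{fluid} has probability at least $7/8$. On both events, $\|x^k-x^*\|\le\eta$ for all $k\ge Nt_0$ and $0<x_1^k<2$ for all $k$. Finally choose $K$ so that, with probability at least $7/8$, every block is sampled between steps $Nt_1$ and $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cascade}]
Let $q=e^{-20/\gamma}/8$. By Lemma~\ref{amp} we can choose the gain $H$ so large that
\[
\mu:=\gamma H/10\qquad\text{and}\qquad\kappa:=\theta\mu/5\qquad\text{satisfy}\qquad\kappa>q^{-3}.
\]
Take $N$ and $K$ from Lemma~\ref{stoch}. We add one more block, with index $0$ and a small probability $p_0$ taken from the idle block.

\emph{Step 1: good rounds.} Starting from a given time, we say that the samples form a \emph{good round} if the following happen in turn.
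\begin{enumerate}[(i)]
\item The first $K$ samples avoid block $0$ and realize the event of Lemma~\ref{stoch}.
\item Block $0$ is sampled within the next $1/p_0$ steps.
\item Block $0$ is next sampled $\zeta$ steps after that, with $20/\gamma\le p_0\zeta\le21/\gamma$. This step ends the round.
\end{enumerate}
As $p_0\to0$, the lower limit of the probability of a good round is at least $\frac12(1-e^{-1})(e^{-20/\gamma}-e^{-21/\gamma})>q$. Fix $p_0<1/2$ for which this probability is at least $q$, and an integer $K'$ which bounds the length of a good round. The sampling is now fixed.

\emph{Step 2: chains.} A \emph{chain} of length $T$ and delay $t\ge1$ is the following finite-dimensional problem. Its primal variable consists of $o_0\in\R$, of $x_{(1)},\dots,x_{(T)}\in\R^d$ and of $s_0,\dots,s_{T-1}\in\R$. Write $o_j=\ip{x_{(j)}}{x^*}/H$ for $j\ge1$. Let
\[
g=H|o_0-H|\quad\text{if }\ip{x_{(j)}}{e_1}\ge0\text{ for all }j,\qquad g=\infty\quad\text{otherwise}.
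\]
The blocks \eqref{blocks} act on each $x_{(j)}$ separately, with $E_i$ the projection onto $(x_{(1)},\dots,x_{(T)})$. For block $0$, let $P_0$ be the projection onto $\prod_{j=0}^{T-1}[0,\kappa^j\mu]$ and let
\[
(E_0x)_j=\tfrac15o_j+\tfrac15\ip{x_{(j+1)}}{e_1}-\tfrac12s_j,\qquad0\le j<T .
\]
Then $\|E_0\|\le\frac15+\frac15+\frac12<1$. The point with $o_0=s_0=H$ and all other primal and dual variables zero is a saddle point, since it minimizes $g$ and all $P_i(\gamma E_ix)$ vanish there.

Start Algorithm~\ref{alg} with $o_0=-tH$ and all other variables zero. Whatever the samples, $o_0$ increases by $H$ in each step and nothing else moves, until $o_0=H$ at the shifted time $t$. From then on $o_0=H$, because $\prox_g$ removes all perturbations of $o_0$ of size at most $H$, and those in \eqref{serial} are smaller than $\mu$.

Suppose that $T$ consecutive good rounds, numbered $0,\dots,T-1$, begin at time $t$. We claim that after $j$ of them:
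\begin{itemize}
\item all dual variables vanish, and $x_{(j)}=\kappa^je_1$ if $j\ge1$;
\item $x_{(l)}=0$ for $l>j$, and $s_l=0$ for $l\ge j$;
\item $s_l\ge10\kappa^l\mu/\gamma$ for $l<j$, and $x_{(l)}\in\kappa^l\Omega$ for $1\le l<j$.
\end{itemize}
This holds for $j=0$. Assume it for some $j<T$ and consider round $j$. The maps \eqref{blocks} are positively homogeneous and vanish on $\gamma\Omega$, so their components belonging to $x_{(l)}$ with $l\neq j$ stay zero. As long as $\ip{x_{(j)}}{e_1}<2\kappa^j$, we have for $l<j$
\[
\gamma(E_0x)_l\le\kappa^l\big(4\mu+2\gamma\kappa/5-5\mu\big)<0 .
\]
As long as $x_{(j+1)}=0$, we have $(E_0x)_l=0$ for $l>j$. We shall see that both provisos hold until the round ends. So only the $j$th component $b_{0,j}$ of $b_0$ can become nonzero. In the rest of the round we measure all variables in units of $\kappa^j$.

If $j\ge1$, then during (i) the variable $x_{(j)}$ evolves as in Lemma~\ref{stoch}, and its constraint in $g$ is inactive. It comes to rest within $\eta$ of $x^*$. In all cases $o_j\ge H/2$ after (i), so $\gamma(E_0x)_j\ge\mu$, and the sample in (ii) sets $b_{0,j}=\mu$.

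From that step until just before the last step of the round, $b_{0,j}$ acts with total weight $(\theta+p_0\zeta)\mu$. Its action on $x_{(j+1)}$ is removed by the constraint in $g$. It raises $s_j$ to $(\theta+p_0\zeta)\mu/2$. If $j\ge1$, it moves $x_{(j)}$ in the direction $-x^*$ by at most $22\mu/(5\gamma)<H/2$, so $x_{(j)}$ stays in $\Omega$ and the blocks \eqref{blocks} stay zero. Hence $\gamma(E_0x)_j\le4\mu-5\mu=-\mu$ before the last step, and that step resets $b_{0,j}$ to zero. The extrapolation term in \eqref{serial} then gives
\[
x_{(j+1)}=\tfrac15\theta\mu\,e_1=\kappa e_1,\qquad s_j=p_0\zeta\mu/2\ge10\mu/\gamma,
\]
and leaves $x_{(j)}$ in $\Omega$ if $j\ge1$. This proves the claim.

Thus the chain reaches $x_{(T)}=\kappa^Te_1$ on an event which has probability at least $q^T$ and depends only on the samples at times in $[t,t+TK')$.

\emph{Step 3: direct sum.} For each $T\ge1$ take $m_T=\lceil Tq^{-T}\rceil$ chains of length $T$, with delays $TK',2TK',\dots,m_TTK'$. Scale each of them by $\epsilon_T=\kappa^{-T/2}$, that is, multiply its starting point by $\epsilon_T$ and replace each functional $\varphi$ by $\epsilon_T^2\varphi(\cdot/\epsilon_T)$. This multiplies its iterates by $\epsilon_T$.

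Form the Hilbert direct sum of all these problems block by block, so that the number of blocks and the sampling are unchanged and $\|D\|\le\gamma$. Since $\kappa>q^{-3}$,
\[
\sum_Tm_T\,\epsilon_T^2\,(m_TTK'H)^2<\infty .
\]
So the starting points and the saddle points of the chains form vectors of the direct sum. Each functional of a chain can be normalized to be nonnegative and zero at its saddle point. The sums of these functionals are then proper, convex and lower semicontinuous, and their proximity operators act chain by chain. Thus Assumption~\ref{assu} holds.

For fixed $T$, the $m_T$ events of Step 2 depend on disjoint time intervals. The probability that none of them occurs is at most $(1-q^T)^{m_T}\le e^{-T}$. By the Borel--Cantelli lemma, a.s.\ for all large $T$ some chain of length $T$ reaches norm at least $\epsilon_T\kappa^T=\kappa^{T/2}$. Hence $\sup_k\|x^k\|=\infty$ a.s.
\end{proof}

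\section{Step size parameters}

We return to general $\tau,\sigma_i$ and spell out the conditions for the samplings considered in \cite{GDE}.

\subsection{Serial and \textit{b}-serial sampling}

For serial sampling, $D$ is block diagonal and $\|D\|=\max_i\tau\sigma_i\|A_i\|^2/p_i$. For any probabilities and any $\theta\ge1$, SPDHG converges if
\[
\tau\sigma_i\|A_i\|^2\le\frac{2\theta-1}{\theta^2}\,p_i\qquad\text{for all }i .
\]
For $1/2<\theta<1$ and $p_i=1/n$, it converges if $\tau\sigma_i\|A_i\|^2<(2\theta-1)p_i$ for all $i$. For these $\theta$, Proposition~\ref{cascade} shows that no rule $\tau\sigma_i\|A_i\|^2\le c(\theta)p_i$ with $c(\theta)>0$ is valid for all choices of probabilities. The same statements apply to $b$-serial sampling, where one cell of a fixed partition is drawn, after merging the blocks in each cell.

\subsection{\textit{b}-nice sampling}

If all subsets of size $b$ are equally likely, then $p_i=b/n$ and the sampling is uniform. Theorems~\ref{main} and~\ref{under} together give convergence for every $\theta>1/2$ under
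\[
\frac{n^2}{b^2}\,\big\|\E(C_{\mathbb S}C_{\mathbb S}^*)\big\|<\frac{2\theta-1}{\max\{1,\theta^2\}},
\]
with equality allowed when $\theta\ge1$.

\section{Conclusions and Discussion}

We have determined the extrapolation parameters and the bounds on $\|D\|$ that guarantee convergence of SPDHG under arbitrary sampling. The largest such bound is $\|D\|\le1$, and it is available only for $\theta=1$. Both counterexamples satisfy the additional hypotheses of \cite{GDE}: their spaces are separable, and their proximity operators are weakly sequentially continuous because they act separately on finite-dimensional summands. Those hypotheses therefore do not enlarge the region.

Theorem~\ref{main} concerns guarantees that hold for all samplings at once. A particular sampling may allow larger steps, as full sampling does \cite{BUG}. For the class of uniform samplings, Proposition~\ref{linear} shows that $(2\theta-1)/\theta^2$ is still the exact bound when $\theta\ge1$. When $1/2<\theta<1$, we have only located the exact bound for that class between $2\theta-1$ and $(2\theta-1)/\theta^2$. We also leave open whether Proposition~\ref{cascade} holds in finite dimensions.

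\end{document}
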